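\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\hK}{\widehat{\mathsf{K}}}
\newcommand{\SL}{\mathsf{SELAS}_L}
\newcommand{\SLp}{\mathsf{SELAS}^{+}_L}
\newcommand{\Fm}{\mathsf{Fm}}
\newcommand{\ax}[1]{\texttt{#1}}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\up}{{\uparrow}}

\title{When Knowledge Is Not S5: Completeness and Incompleteness\\ in Epistemic Logic with Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Seligman axiomatised epistemic logic with non-rigid names and assignments over constant-domain S5 models. We replace S5 by a consistent normal modal logic $L$. With one additional rule, the resulting system is strongly complete for every canonical subframe logic, with or without variable-free axioms, and for S4.2. We then determine exactly when the system is complete without the rule, provided that $L$ lies in the modal cube, contains K5, contains S4.2, or is a cofinal subframe logic containing S4. In these classes weak and strong completeness coincide, and they hold just when $L$ contains KB or is one of K, KD, KT, K4, KD4, S4 and S4.3. In particular, completeness fails for KD45, S4.2, S4F and S4.4. For K45 and KD45, one axiom scheme can replace the rule.
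\end{abstract}

\section{Introduction}

Eve finds an unsigned note on her desk. She cannot tell who wrote it, but she has her suspects: the people of whom she thinks it possible that they did. She may be quite wrong, and the real author may never have crossed her mind. Still, if she is aware of her own beliefs, she \emph{believes} that the author, whoever that may be, is one of her suspects.

This is easy to say in the epistemic language with assignments of Wang and Seligman \cite{WS}. Let the variable $x$ stand for Eve and the non-rigid name $a$ for the author. The operator $[y:=a]$ stores the present bearer of $a$ in $y$. Reading $\K_x$ as belief and $\hK_x$ as its dual, we get
\[
\K_x[y:=a]\hK_x(a\approx y). \tag{$\star$}
\]
The formula is valid over the usual KD45 models of belief. The main theorem of \cite{WS} says that a natural system, $\mathsf{SELAS}$, is strongly complete over S5 models, so one expects to obtain the logic of belief by weakening its axiom T to D. But the system obtained in this way does not prove $(\star)$. Similar failures occur for S4.2, the logic of knowledge favoured by Lenzen \cite{Lenzen} and Stalnaker \cite{Stalnaker}, and for S4F and S4.4. Yet nothing goes wrong for S4.3, which lies between S4.2 and S4F.

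The language of \cite{WS} is a quantifier-free fragment of Kooi's dynamic version \cite{Kooi} of term-modal logic \cite{FTV}. Wang, Wei and Seligman \cite{WWS} give axiomatisations over several classes of varying-domain and constant-domain models, together with decidability and undecidability results. Cohen, Tang and Wang \cite{CTW} add updates, and Yang \cite{Yang} axiomatises a variant for simplicial models. To our knowledge, the completeness theorems in this line of work concern unrestricted relations or versions of S5.

More is known about languages with quantifiers. Thomason \cite{Thomason} introduced rules that supply witnesses for non-rigid terms inside modal contexts. Tanaka and Ono \cite{TO} proved constant-domain completeness over universal classes of frames, using the Barcan formula. For expanding domains, Ghilardi \cite{Ghilardi} showed that the least quantified extension of a logic $L\supseteq\mathrm{S4}$ can be Kripke complete only if $L\supseteq\mathrm{S5}$ or $L\subseteq\mathrm{S4.3}$. This is the closest precedent for our classification. Quantified S4.2 and S4.3 are complete \cite{CG,Corsi}, while quantified K5 and K45 need a further axiom \cite{Shehtman}. These results do not settle the quantifier-free case, since both the derivations and the counterexamples use quantifiers. For S4.2 the answer turns out to be different.

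In this paper, $\SL$ is the Wang--Seligman system with a consistent normal modal logic $L$ in place of S5, and $\SLp$ is its extension by a Thomason-style witness rule. Completeness refers to constant-domain models in which every agent's relation validates $L$. We prove the following.
\begin{enumerate}[(1)]
\item $\SLp$ is strongly complete if $L$ is a canonical subframe logic, possibly extended by variable-free axioms, or is S4.2 (Theorem~\ref{th.rule}). This covers all fifteen logics of the modal cube, as well as S4.3, S4F and S4.4.
\item Suppose that $L$ is in the modal cube, contains K5, contains S4.2, or is a cofinal subframe logic containing S4. Then $\SL$ is complete, weakly or strongly, exactly when $L$ contains KB or is one of K, KD, KT, K4, KD4, S4 and S4.3 (Theorem~\ref{th.class}).
\item For K45 and KD45, adding one axiom scheme to $\SL$ gives strong completeness (Theorem~\ref{th.belief}).
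\end{enumerate}
The theorem of \cite{WS} is the case $L=\mathrm{S5}$ of (2), and our proofs do not rely on it. Result (1) adapts known methods from quantified modal logic. The main contribution is (2). Its negative half exploits a limitation of assignments: a formula can pick up an agent at a later world, but in general cannot carry that agent back.

Sections~\ref{sec.pre} and~\ref{sec.ax} present the semantics and the systems. Sections~\ref{sec.comp} and~\ref{sec.inc} prove completeness and incompleteness, and Section~\ref{sec.con} states what remains open.

\section{Preliminaries}\label{sec.pre}

\begin{defn}[Language]
Fix denumerably many variables and a countable signature with infinitely many names and infinitely many unary predicate symbols. Names are function symbols of arity $0$. Terms and formulas are given by
\[
t::=x\mid f(\bar t)\qquad\qquad
\phi::=t\approx t\mid P\bar t\mid\neg\phi\mid(\phi\land\phi)\mid\K_t\phi\mid[x:=t]\phi .
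\]
The duals of $\K_t$ and $[x:=t]$ are $\hK_t$ and $\langle x:=t\rangle$. We fix a name $a$ and let $\top$ be $a\approx a$.
\end{defn}

The language of \cite{WS} has no function symbols of positive arity. Our results hold with or without them. In $[x:=t]\phi$, the operator binds $x$ in $\phi$ but not in $t$. The substitution $\phi[y/x]$ of $y$ for the free occurrences of $x$ is \emph{admissible} if no substituted occurrence becomes bound.

\begin{defn}[Semantics]
A \emph{model} $\M=\langle W,I,R,\rho,\eta\rangle$ has non-empty sets $W$ of worlds and $I$ of agents, and a relation $R_i$ on $W$ for each $i\in I$. At each world $w$ it interprets $P$ as a relation $\rho(P,w)$ on $I$ and $f$ as an operation $\eta(f,w)$ on $I$. An assignment $\sigma$ maps variables to agents, and $\sigma_w(t)$ is the resulting value of $t$ at $w$. Atoms and Boolean connectives are read as usual, with $\approx$ as identity, and
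\[
\begin{array}{lcl}
\M,w,\sigma\vDash\K_t\phi&\Leftrightarrow&\M,v,\sigma\vDash\phi\text{ whenever }wR_{\sigma_w(t)}v,\\
\M,w,\sigma\vDash[x:=t]\phi&\Leftrightarrow&\M,w,\sigma[x\mapsto\sigma_w(t)]\vDash\phi.
\end{array}
\]
\end{defn}

Truth depends only on the values of free variables, so we also use partial assignments.

Throughout, $L$ is a consistent normal propositional logic with one modality. An \emph{$L$-frame} is a Kripke frame validating $L$, and an \emph{$L$-model} is a model in which every $(W,R_i)$ is an $L$-frame. A set of formulas is \emph{consistent} in a system if no finite conjunction of its members is refutable. The system is \emph{weakly} (\emph{strongly}) \emph{complete} if every consistent formula (set of formulas) is satisfiable in an $L$-model. The \emph{modal cube} consists of the fifteen logics axiomatised by subsets of $\{\mathrm D,\mathrm T,\mathrm B,4,5\}$.

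We use the following standard facts \cite{CZ}. The $L$-frames are closed under disjoint unions, generated subframes and p-morphic images. Some one-point frame is an $L$-frame (Makinson's theorem). S4 is the logic of finite trees of clusters, and S4.3 is the logic of finite chains of clusters. We also use Nagle's theorem that every normal extension of K5 is determined by its finite frames \cite{Nagle}.

\begin{defn}
A \emph{subframe} is the restriction of a frame to a non-empty subset. We call $L$ \emph{hereditary} if it is obtained by adding a possibly empty set of variable-free axioms to a canonical logic whose frames are closed under subframes, that is, to a canonical subframe logic.
\end{defn}

Every logic axiomatised by Sahlqvist formulas with universal frame conditions, with or without $\Diamond\top$, is hereditary. This includes the cube, S4.3, and the logics
\[
\mathrm{S4F}=\mathrm{S4}\oplus\big(p\land\Diamond\Box q\to\Box(\Diamond p\lor q)\big),\qquad
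\mathrm{S4.4}=\mathrm{S4}\oplus(p\land\Diamond\Box p\to\Box p).
\]
It also includes every $L\supseteq\mathrm{KB5}$. Indeed, a rooted KB5-frame is a cluster or an irreflexive point, and a cluster maps onto every smaller one. By Nagle's theorem, $L$ is therefore KB5 with, possibly, a bound on the number of successors and the axiom $\Diamond\top$.

A subframe of a preorder is \emph{cofinal} if every point of the preorder sees one of its points. The only property of cofinal subframe logics \cite{CZ} that we need is that their frames are closed under cofinal subframes.

\section{Axiomatisation}\label{sec.ax}

The system $\SL$ has the following axioms and rules.
\begin{center}
\begin{tabular}{ll}
\ax{TAUT}& instances of propositional tautologies\\
\ax{DISTK}& $\K_t(\phi\to\psi)\to(\K_t\phi\to\K_t\psi)$\\
\ax{Lx}& instances of theorems of $L$, with $\Box$ read as $\K_x$ for a variable $x$\\
\ax{ID}& $t\approx t$\\
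\ax{SUBP}& $\bar t\approx\bar t'\to(P\bar t\lra P\bar t')$, where $P$ may be $\approx$\\
\ax{SUBF}& $\bar t\approx\bar t'\to f(\bar t)\approx f(\bar t')$\\
\ax{SUBK}& $t\approx t'\to(\K_t\phi\lra\K_{t'}\phi)$\\
\ax{SUBAS}& $t\approx t'\to([x:=t]\phi\lra[x:=t']\phi)$\\
\ax{RIGID}& $x\approx y\to\K_t\,x\approx y$\quad and\quad $x\not\approx y\to\K_t\,x\not\approx y$\\
\ax{KAS}& $[x:=t](\phi\to\psi)\to([x:=t]\phi\to[x:=t]\psi)$\\
\ax{DETAS}& $\langle x:=t\rangle\phi\to[x:=t]\phi$\\
\ax{DAS}& $\langle x:=t\rangle\top$\\
\ax{EFAS}& $[x:=t]\,x\approx t$, where $x$ does not occur in $t$\\
\ax{SUB2AS}& $\phi[y/x]\to[x:=y]\phi$, where $\phi[y/x]$ is admissible\\[4pt]
\ax{MP}& from $\phi$ and $\phi\to\psi$ infer $\psi$\\
\ax{NECK}& from $\phi$ infer $\K_t\phi$\\
\ax{NECAS}& from $\phi\to\psi$ infer $\phi\to[x:=t]\psi$, where $x$ is not free in $\phi$
\end{tabular}
\end{center}
In the language of \cite{WS}, $\mathsf{SELAS}_{\mathrm{S5}}$ has the same theorems as $\mathsf{SELAS}$. The instance $[x:=x]\,x\approx x$ that we omit from \ax{EFAS} follows from \ax{ID} and \ax{NECAS}.

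A \emph{path} is an expression with one hole $\#$, given by
\[
\pi::=\#\mid\phi\land\pi\mid\hK_t\pi .
\]
We write $\pi(\psi)$ for the result of filling the hole with $\psi$. The system $\SLp$ adds the \emph{witness rule}, a version of the rules in \cite{Thomason}:
\[
\ax{WIT}\qquad\frac{\neg\pi(y\approx t)}{\neg\pi(\top)}\qquad
\text{where $y$ is not free in $\pi(\top)$ and does not occur in $t$.}
\]

\begin{theorem}[Soundness]\label{th.sound}
$\SL$ and $\SLp$ are sound over $L$-models.
\end{theorem}
\begin{proof}
The axioms other than \ax{Lx} hold in all models, and \ax{Lx} holds in $L$-models. Each rule preserves truth at all worlds of a given model under all assignments. For \ax{WIT}, suppose that $\pi(\top)$ is true. Follow a sequence of worlds witnessing its diamonds, and give $y$ the value of $t$ at the last one. This makes $\pi(y\approx t)$ true.
\end{proof}

The next proposition is essentially from \cite[Section 3]{WS}. It holds in all our systems.

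\begin{proposition}\label{prop.basic}
The relation $\approx$ is provably an equivalence, $[x:=t]$ commutes with the Boolean connectives, provable equivalents are interchangeable, and bound variables can be relettered. Moreover:
\begin{center}
\begin{tabular}{ll}
\ax{EAS}& $\vdash[x:=t]\phi\lra\phi$ if $x$ is not free in $\phi$;\\
\ax{INST}& $\vdash y\approx t\to([x:=t]\phi\lra\phi[y/x])$ if $\phi[y/x]$ is admissible;\\
\ax{ELIM}& if $\vdash y\approx t\to\phi$, with $y$ neither in $t$ nor free in $\phi$, then $\vdash\phi$.
\end{tabular}
\end{center}
\end{proposition}
\begin{proof}
The laws of equality follow from \ax{ID} and \ax{SUBP}. The operator $[x:=t]$ is normal by \ax{KAS} and \ax{NECAS}, and self-dual by \ax{DETAS} and \ax{DAS}. This gives commutation with the connectives and replacement of equivalents. For \ax{EAS}, apply \ax{NECAS} to $\phi\to\phi$ and to $\neg\phi\to\neg\phi$. For \ax{INST}, apply \ax{SUB2AS} to $\phi$ and $\neg\phi$, and then use \ax{SUBAS}. For \ax{ELIM}, prefix $[y:=t]$ and use \ax{EFAS} and \ax{EAS}. Prefixing $[y:=t]$ to \ax{INST} in the same way, with $y$ fresh, gives $[x:=t]\phi\lra[y:=t]\phi[y/x]$.
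\end{proof}

Just as symmetry yields the Barcan formula in quantified modal logic, it yields the witness rule here.

\begin{proposition}\label{prop.sym}
If $L\supseteq\mathrm{KB}$, then $\SL$ and $\SLp$ have the same theorems.
\end{proposition}
\begin{proof}
Work in $\SL$. We show by induction on $\pi$ that $\vdash\neg(\chi\land\pi(y\approx t))$ implies $\vdash\neg(\chi\land\pi(\top))$, whenever $y$ is neither in $t$ nor free in $\chi\land\pi(\top)$. For $\pi=\#$ this is \ax{ELIM}. For $\pi=\phi\land\pi'$, absorb $\phi$ into $\chi$.

Let $\pi=\hK_{t'}\pi'$ and take a fresh variable $z$. By axiom B, we have $\vdash\neg(\alpha\land\hK_z\gamma)$ iff $\vdash\neg(\hK_z\alpha\land\gamma)$. Together with \ax{SUBK}, this turns the hypothesis into
\[
\vdash\neg\big(\hK_z(\chi\land z\approx t')\land\pi'(y\approx t)\big).
\]
The induction hypothesis replaces $y\approx t$ by $\top$. Using B and \ax{SUBK} again, we get $\vdash z\approx t'\to\neg(\chi\land\hK_{t'}\pi'(\top))$, and \ax{ELIM} removes the antecedent.
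\end{proof}

\section{Completeness}\label{sec.comp}

All the completeness proofs follow the same strategy:
\begin{itemize}
\item Describe a world by a maximal consistent set with its own stock of variables and its own assignment.
\item For one agent at a time, arrange such descriptions on an $L$-frame, so that the stock of variables never shrinks along an edge.
\item Glue these frames into a model.
\end{itemize}
The choice of $L$ matters mainly in the second step. Consistency always refers to the system under discussion.

\subsection{States and blocks}

Add denumerably many new variables. This preserves consistency, since derivations are finite and survive injective renaming of variables. Call a set $X$ of variables \emph{small} if infinitely many variables lie outside it. The original variables form a small set.

Let $\Fm(X)$ be the set of formulas whose free variables lie in $X$. Terms and paths \emph{over} $X$ are understood likewise. An \emph{MCS over $X$} is a maximal consistent subset of $\Fm(X)$. It is \emph{witnessed} if, for every term $t$ over $X$, it contains $y\approx t$ for some $y\in X$. Fix an uncountable set $I$ of agents.

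\begin{defn}[State]
A \emph{state} $s$ consists of a small set $X_s$, a witnessed MCS $\Gamma_s$ over $X_s$, and a map $\sigma_s:X_s\to I$ such that $\sigma_s(y)=\sigma_s(z)$ iff $y\approx z\in\Gamma_s$. For $x\in X_s$, we write $s\to_x s'$ if $\sigma_s\subseteq\sigma_{s'}$ and $\{\phi\mid\K_x\phi\in\Gamma_s\}\subseteq\Gamma_{s'}$.
\end{defn}

Axiom T gives $s\to_x s$, and axiom 4 makes $\to_x$ transitive.

\begin{lemma}[Existence lemma]\label{lem.ex}\leavevmode
\begin{enumerate}[(i)]
\item Let $\Sigma\subseteq\Fm(X)$ be consistent, and let $E$ be an infinite set of variables disjoint from $X$, with $X\cup E$ small. Then $\Sigma$ extends to a witnessed MCS over some $X'$ with $X\subseteq X'\subseteq X\cup E$, in which every variable of $X'$ is equated with a term over $X$.
\item Every witnessed MCS $\Delta$ over a small set $X'$ is $\Gamma_{s'}$ for some state $s'$. If $s$ is a state with $x\in X_s\subseteq X'$ and $\{\phi\mid\K_x\phi\in\Gamma_s\}\subseteq\Delta$, we can arrange that $s\to_x s'$.
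\item If $\hK_x\phi\in\Gamma_s$, there is a state $s'$ with $s\to_x s'$ and $\phi\in\Gamma_{s'}$, whose new variables are as in (i).
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Choose distinct $y_t\in E$ for the terms $t$ over $X$, and add all the equations $y_t\approx t$. The result is consistent by \ax{ELIM}. Extend it to an MCS over the set $X'$ consisting of $X$ and the $y_t$. By \ax{SUBF}, this MCS equates each term over $X'$ with a term over $X$, so it is witnessed.

(ii) The equations in $\Delta$ define an equivalence relation on $X'$. Send its classes to distinct agents. Under the extra hypothesis, \ax{RIGID} shows that $\Delta$ and $\Gamma_s$ agree on equations between variables of $X_s$, so the map can be chosen to extend $\sigma_s$.

(iii) The set $\{\psi\mid\K_x\psi\in\Gamma_s\}\cup\{\phi\}$ is consistent by \ax{DISTK} and \ax{NECK}. Apply (i) and (ii).
\end{proof}

\begin{defn}[Block]
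Let $s$ be a state and $x\in X_s$. An \emph{$x$-block for $s$} is a rooted $L$-frame $(B,S)$ with a state $s_u$ at each point $u$, and with $s$ at the root, such that:
\begin{itemize}
\item[(B1)] if $uSv$, then $s_u\to_x s_v$;
\item[(B2)] if $\hK_x\phi\in\Gamma_{s_u}$, then $\phi\in\Gamma_{s_v}$ for some $v$ with $uSv$.
\end{itemize}
\end{defn}

We write $X_u,\Gamma_u,\sigma_u$ for the components of $s_u$. Every point is reachable from the root, so $\sigma_u(x)=\sigma_s(x)$ throughout the block.

\begin{lemma}[Gluing lemma]\label{lem.glue}
Let $\mathcal S$ be a set of states. Suppose that for all $s\in\mathcal S$ and $x\in X_s$ there is an $x$-block for $s$ whose states lie in $\mathcal S$. Then $\Gamma_s$ is satisfiable in an $L$-model for every $s\in\mathcal S$.
\end{lemma}
\begin{proof}
Start with one world carrying $s$, and repeat the following $\omega$ times. For each world $w$ and each agent $j$ in the range of $\sigma_w$ such that $w$ is not yet in a $j$-component, choose $x$ with $\sigma_w(x)=j$. Attach a fresh copy of an $x$-block for $s_w$, identifying its root with $w$, and call this copy a \emph{$j$-component}.

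Let $W$ be the resulting set of worlds. For each $j$, the $j$-components are pairwise disjoint, and they cover exactly the worlds $w$ with $j$ in the range of $\sigma_w$. Let $R_j$ be the union of their relations, with a one-point $L$-frame on each remaining world. Then $(W,R_j)$ is a disjoint union of $L$-frames, hence an $L$-frame.

If $\sigma_w(y)=j$, the $j$-component of $w$ is an $x$-block for some $x$ with $x\approx y\in\Gamma_w$. So \ax{SUBK}, (B1) and (B2) give, for $\phi\in\Fm(X_w)$,
\begin{equation}\label{eq.box}
\K_y\phi\in\Gamma_w\quad\Leftrightarrow\quad\phi\in\Gamma_v\text{ whenever }wR_jv .
\end{equation}
Moreover $\sigma_w\subseteq\sigma_v$ for all these $v$.

Put $\rho(P,w)=\{\sigma_w(\bar y)\mid P\bar y\in\Gamma_w\}$. Let $\eta(f,w)$ send $\sigma_w(\bar y)$ to $\sigma_w(z)$ when $z\approx f(\bar y)\in\Gamma_w$, and define it arbitrarily on other tuples. This is well defined by \ax{SUBF}. By induction on a term $t$ over $X_w$, its value at $w$ under $\sigma_w$ is $\sigma_w(y)$ iff $y\approx t\in\Gamma_w$.

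We claim that $\M,w,\sigma_w\vDash\phi$ iff $\phi\in\Gamma_w$, for all $w$ and $\phi\in\Fm(X_w)$. Use induction on the number of logical operators. Atoms are handled by witnesses and \ax{SUBP}, and the Boolean cases are immediate. For $\K_t\psi$ and $[x:=t]\psi$, choose $y$ with $y\approx t\in\Gamma_w$. The first case follows from \ax{SUBK} and \eqref{eq.box}. In the second, reletter $\psi$ so that $\psi[y/x]$ is admissible. By \ax{INST} and its validity, both the membership and the truth of $[x:=t]\psi$ reduce to those of $\psi[y/x]$, which has fewer operators.
\end{proof}

\subsection{Completeness with the witness rule}

In this subsection we work in $\SLp$. An MCS $\Gamma$ over $X$ is \emph{saturated} if, for all paths $\pi$ and terms $t$ over $X$, $\pi(\top)\in\Gamma$ implies $\pi(y\approx t)\in\Gamma$ for some $y\in X$. Taking $\pi=\#$ shows that such an MCS is witnessed. A state is saturated if its MCS is.

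\begin{lemma}\label{lem.sat}\leavevmode
\begin{enumerate}[(i)]
\item If $X$ is small, every consistent subset of $\Fm(X)$ extends to a saturated MCS over a small superset of $X$.
\item If $s$ is saturated and $\hK_x\phi\in\Gamma_s$, there is a saturated state $s'$ with $\sigma_{s'}=\sigma_s$, $s\to_x s'$ and $\phi\in\Gamma_{s'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $\pi(y\approx t)$ implies $\pi(\top)$, and that every formula is equivalent to one of the form $\pi(\top)$.

(i) Choose an infinite $E$ disjoint from $X$ with $X\cup E$ small, and enumerate the pairs $(\pi,t)$ over $X\cup E$. At the step for $(\pi,t)$, add $\neg\pi(\top)$ if $\pi(\top)$ is inconsistent with the current set. Otherwise add $\pi(y\approx t)$, where $y\in E$ is not free in the current set and does not occur in $\pi$ or $t$. If this destroyed consistency, we would have $\vdash\neg(\chi\land\pi(y\approx t))$ for a conjunction $\chi$ from the current set. Then \ax{WIT} would give $\vdash\neg(\chi\land\pi(\top))$, a contradiction. The consequences in $\Fm(X\cup E)$ of the final set form a saturated MCS.

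(ii) Enumerate the pairs $(\pi,t)$ over $X_s$. Starting from $\theta_0=\phi$, we define formulas $\theta_n$ with $\hK_x\theta_n\in\Gamma_s$. Let $(\pi,t)$ be the $n$th pair. If $\hK_x(\theta_n\land\pi(\top))\in\Gamma_s$, saturation gives $y\in X_s$ with $\hK_x(\theta_n\land\pi(y\approx t))\in\Gamma_s$, and we put $\theta_{n+1}=\theta_n\land\pi(y\approx t)$. Otherwise put $\theta_{n+1}=\theta_n\land\neg\pi(\top)$.

The consequences of the $\theta_n$ in $\Fm(X_s)$ form a saturated MCS $\Delta$, and $\hK_x\psi\in\Gamma_s$ for every $\psi\in\Delta$. Hence $\Delta$ includes $\{\psi\mid\K_x\psi\in\Gamma_s\}$, and Lemma~\ref{lem.ex}(ii) applies.
\end{proof}

\begin{theorem}\label{th.rule}
If $L$ is hereditary or $L=\mathrm{S4.2}$, then $\SLp$ is sound and strongly complete over $L$-models.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem.sat}(i) and~\ref{lem.glue}, it suffices to build an $x$-block of saturated states for each saturated $s$ and $x\in X_s$. Consider the saturated states with assignment $\sigma_s$, related by $\to_x$, and let $B(s)$ be the subframe generated by $s$. It satisfies (B1) by definition and (B2) by Lemma~\ref{lem.sat}(ii).

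Suppose that $L=L_0\oplus C$, where $L_0$ is a canonical subframe logic and $C$ is variable-free. Map the propositional letters onto $\Fm(X_s)$, and extend this to a translation $\theta\mapsto\theta^x$ that reads $\Box$ as $\K_x$. The map $u\mapsto\{\theta\mid\theta^x\in\Gamma_u\}$ is an isomorphism from $B(s)$ onto a subframe of the canonical frame of $L_0$. So $B(s)$ validates $L_0$. By (B1), (B2) and induction, a variable-free $\theta$ holds at $u$ iff $\theta^x\in\Gamma_u$. So $B(s)$ also validates $C$, and it is a block.

Now let $L=\mathrm{S4.2}$. We define saturated states $s_0=s,s_1,\dots$ such that $u\to_x s_{n+1}$ for all $u\in B(s_n)$. Given $s_n$, let $\Theta$ consist of all formulas $\K_x\phi$ that belong to some state in $B(s_n)$. Since $\to_x$ is a preorder, $\hK_x\K_x\phi\in\Gamma_{s_n}$ for each of them. Now S4.2 proves
\[
\Diamond\Box p_1\land\dots\land\Diamond\Box p_k\to\Diamond(\Box p_1\land\dots\land\Box p_k),
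\]
so $\Theta$ is consistent. Extend it by Lemma~\ref{lem.sat}(i). Axiom T and Lemma~\ref{lem.ex}(ii) then give $s_{n+1}$, because all states in $B(s_n)$ have the same assignment.

Take disjoint copies of the frames $B(s_n)$, and let every point also see all points of all later copies. The result is a directed preorder with root $s$, hence an S4.2-frame. Condition (B1) follows from the transitivity of $\to_x$, and (B2) holds within each copy.
\end{proof}

\subsection{Completeness without the witness rule}

Without \ax{WIT}, a witness introduced at one world need not be available at earlier worlds. This is harmless on trees. On linear orders we must insert new worlds between old ones, and their witnesses must become available at all later worlds. We do this step by step, in the spirit of Corsi's construction for quantified logics \cite{Corsi}, recording each finite stage in a single formula.

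\begin{lemma}\label{lem.lin}
In $\mathsf{SELAS}_{\mathrm{S4.3}}$, there is an $x$-block for every state $s$ and every $x\in X_s$.
\end{lemma}
\begin{proof}
Write $\Box,\Diamond$ for $\K_x,\hK_x$. Fix an infinite set $E$ of variables, disjoint from $X_s$, with $X_s\cup E$ small.

A \emph{plan} is a finite sequence of distinct points $u_0,\dots,u_n$, where $u_k$ carries a finite string $\beta_k$ of assignment operators and a finite set $\Phi_k$ of formulas. A variable is \emph{available} at $u_k$ if it lies in $X_s$ or is assigned in $\beta_0\cdots\beta_k$. We require that:
\begin{itemize}
\item $\beta_0$ is empty;
\item $\beta_0\cdots\beta_n$ assigns only variables from $E$, each at most once, and each assigned term uses only variables that lie in $X_s$ or are assigned further left;
\item the free variables of $\Phi_k$ are available at $u_k$.
\end{itemize}
Put $\phi_k=\bigwedge\Phi_k$ and define
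\[
\delta_{n+1}=\top,\qquad\delta_k=\beta_k(\phi_k\land\Diamond\delta_{k+1}).
\]
Then $\delta_0\in\Fm(X_s)$. The plan is \emph{good} if $\delta_0\in\Gamma_s$. The one-point plan with $\Phi_0=\emptyset$ is good.

The context surrounding $\phi_k\land\Diamond\delta_{k+1}$ in $\delta_0$ is built from conjunctions, diamonds and assignments. It therefore preserves provable implications and distributes over finite disjunctions, including the empty one. In particular, each $\Phi_k$ in a good plan is consistent. A good plan can be extended to a good plan in each of the following ways.

\emph{Deciding a formula.} If the free variables of $\psi$ are available at $u_k$, we can add one of $\psi$ and $\neg\psi$ to $\Phi_k$, by distribution.

\emph{Witnessing a term.} Let $k>0$, and let the variables of $t$ be available at $u_k$. For a fresh $y\in E$, append $[y:=t]$ to $\beta_k$ and add $y\approx t$ to $\Phi_k$. By \ax{EFAS} and \ax{EAS}, the new $\delta_0$ is equivalent to the old one.

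\emph{Witnessing a diamond.} If $\Diamond\psi\in\Phi_k$, we can insert a new point, carrying the empty string and $\{\psi\}$, immediately after $u_m$ for some $m\geq k$. To see this, let $\delta^m_{k+1}$ describe the part of the plan after $u_k$ once the point has been inserted after $u_m$. By distribution it suffices to prove
\[
\vdash\Diamond\psi\land\Diamond\delta_{k+1}\to\bigvee_{k\leq m\leq n}\Diamond\delta^m_{k+1}
\]
whenever the free variables of $\psi$ are available at $u_k$. We use induction on $n-k$. For $k=n$ the claim follows from $\vdash\Diamond\top$. For $k<n$, S4.3 gives
\[
\vdash\Diamond\psi\land\Diamond\delta_{k+1}\to\Diamond(\psi\land\Diamond\delta_{k+1})\lor\Diamond(\delta_{k+1}\land\Diamond\psi).
\]
The first disjunct is the case $m=k$. The variables assigned in $\beta_{k+1}$ are not free in $\Diamond\psi$. So, by \ax{EAS}, the second disjunct implies $\Diamond\beta_{k+1}(\phi_{k+1}\land\Diamond\psi\land\Diamond\delta_{k+2})$, and the induction hypothesis applies inside this formula.

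We also need the following observation: \emph{in a good plan, if $\Box\psi\in\Phi_k$ and $k\leq m$, then $\neg\psi\notin\Phi_m$.} Indeed, no variable assigned in $\beta_{k+1}\cdots\beta_m$ is free in $\Box\psi$. Axiom 4 and \ax{EAS} therefore let us move $\Box\psi$ inwards until it is conjoined with $\phi_m$. If $\neg\psi\in\Phi_m$, axiom T would then refute $\delta_0$.

Start with the one-point plan and extend it $\omega$ times, so that every task of the three kinds is eventually carried out. This is possible because there are countably many tasks, and a task remains applicable once it becomes so. The points form a linear order $(B,\leq)$ with least element $u_0$. Let $X_u$ and $\Gamma_u$ collect the variables ever available at $u$ and the formulas ever placed there.

Each $\Gamma_u$ is an MCS over the small set $X_u$. We have $\Gamma_{u_0}=\Gamma_s$, since $\delta_0$ always implies $\phi_0$. The other $\Gamma_u$ are witnessed by construction. If $u\leq v$, then $X_u\subseteq X_v$, and the observation gives $\{\psi\mid\Box\psi\in\Gamma_u\}\subseteq\Gamma_v$.

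By \ax{RIGID} and linearity, the equations in the sets $\Gamma_u$ define a single equivalence relation on $\bigcup_uX_u$. Extend $\sigma_s$ to a map with this kernel, and let $\sigma_u$ be its restriction to $X_u$. Now (B1) holds, and the third kind of extension ensures (B2).
\end{proof}

\begin{theorem}\label{th.plain}
$\SL$ is sound and strongly complete over $L$-models if $L$ is one of $\mathrm{K}$, $\mathrm{KD}$, $\mathrm{KT}$, $\mathrm{K4}$, $\mathrm{KD4}$, $\mathrm{S4}$ and $\mathrm{S4.3}$, or is a hereditary logic containing $\mathrm{KB}$.
\end{theorem}
\begin{proof}
The last case follows from Theorem~\ref{th.rule} and Proposition~\ref{prop.sym}. In the other cases, by Lemmas~\ref{lem.ex} and~\ref{lem.glue}, it suffices to find blocks for all states. Lemma~\ref{lem.lin} does this for S4.3.

For the first six logics, grow a tree from $s$ by Lemma~\ref{lem.ex}(iii), giving each node a child for every formula $\hK_x\phi$ it contains. Take the reflexive closure if $L$ contains T, and the transitive closure if it contains 4. These closures preserve (B1) and (B2). If $L$ contains D, every state contains $\hK_x\top$, so the frame is serial.
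\end{proof}

For belief, it is enough to add the scheme
\[
\ax{SR}\qquad\K_x[y_1:=t_1]\cdots[y_k:=t_k](\K_x\phi\to\phi),\qquad x\notin\{y_1,\dots,y_k\}.
\]
It is a quantifier-free counterpart of the additional axiom in \cite{Shehtman}.

\begin{theorem}\label{th.belief}
If $L$ is $\mathrm{K45}$ or $\mathrm{KD45}$, then $\SL$ extended by \ax{SR} is sound and strongly complete over $L$-models.
\end{theorem}
\begin{proof}
The scheme is sound because every successor in a Euclidean frame is reflexive. For completeness we build an $x$-block for an arbitrary state $s_0$, writing $\Box,\Diamond$ for $\K_x,\hK_x$. If $\Diamond\top\notin\Gamma_{s_0}$, then $L=\mathrm{K45}$ and one irreflexive point suffices.

Otherwise use Lemma~\ref{lem.ex}(iii) to choose $s_0\to_x s_1\to_x\cdots$, with components $X_n,\Gamma_n,\sigma_n$, keeping $X=\bigcup_nX_n$ small. By 4 and 5, all later states agree with $\Gamma_n$ on formulas $\Box\psi\in\Fm(X_n)$. Call $\theta$ \emph{possible} if $\Diamond\theta$ lies in some $\Gamma_n$. By dovetailing, we can arrange that every possible formula lies in infinitely many $\Gamma_n$.

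For $n\geq1$, the set $\Gamma_n$ equates each new variable with a term over $X_{n-1}$. By \ax{SR} at $s_{n-1}$ and \ax{INST}, it therefore contains $\Box\phi\to\phi$ for every $\phi\in\Fm(X_n)$. It follows that if $\theta$ is possible and $t$ is a term over $X$, then some $\theta\land y\approx t$ is possible: choose $n\geq1$ with $\theta\in\Gamma_n$ and $t$ over $X_n$, and take a witness $y$ there. Also, for each $\psi\in\Fm(X)$, one of $\theta\land\psi$ and $\theta\land\neg\psi$ is possible.

Iterating these two steps puts any possible formula into a witnessed MCS over $X$ all of whose members are possible. Each such MCS contains $\psi$ whenever $\Box\psi\in\bigcup_n\Gamma_n$. By 4 and 5, it contains exactly the same $\Box$-formulas as $\bigcup_n\Gamma_n$. By \ax{RIGID}, it forms a state with the assignment $\bigcup_n\sigma_n$. Make all these states one cluster, and let an irreflexive root carrying $s_0$ see the whole cluster. This is a block, and Lemma~\ref{lem.glue} applies.
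\end{proof}

\section{Incompleteness}\label{sec.inc}

The axioms \ax{Lx} constrain a world only through formulas about agents that could have been named on the way to it. The next lemma makes this precise, using expanding sets of agents as in quantified modal logic.

\begin{lemma}[Local soundness]\label{lem.loc}
Let $\M$ be a model, not necessarily an $L$-model, with non-empty sets $A_w\subseteq I$ for $w\in W$ such that:
\begin{itemize}
\item[(A1)] under any assignment into $A_w$, every term denotes a member of $A_w$ at $w$;
\item[(A2)] if $j\in A_w$ and $wR_jv$, then $A_w\subseteq A_v$;
\item[(A3)] if $j\in A_w$, the subframe of $(W,R_j)$ generated by $w$ has a p-morphism onto an $L$-frame such that worlds with the same image satisfy the same formulas under every assignment into $A_w$.
\end{itemize}
Then any formula true at some $w$ under an assignment into $A_w$ is $\SL$-consistent.
\end{lemma}
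\begin{proof}
We show that every theorem is true at every $w$ under every assignment $\sigma$ into $A_w$. For an instance of \ax{Lx}, apply (A3) with $j=\sigma(x)$. The truth sets of the substituted formulas are unions of fibres, so they induce a valuation on the $L$-frame, and the instance holds at $w$. The other axioms hold in all models. The property is preserved by \ax{MP}, by \ax{NECK} because of (A1) and (A2), and by \ax{NECAS} because of (A1).
\end{proof}

Condition (A3) is automatic when the generated subframe is itself an $L$-frame. Each model below has a distinguished agent $i$. Unless we say otherwise, names denote $i$, predicates are empty, accessibility relations are the identity, and function symbols of positive arity denote the first projection. We write $\Box,\Diamond$ for $\K_x,\hK_x$, and in these models we assign $i$ to $x$.

\begin{lemma}\label{lem.kripke}
If $\SL$ is weakly complete, every modal formula outside $L$ fails in some $L$-frame.
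\end{lemma}
\begin{proof}
Regard the canonical model of $L$ as a model with the single agent $i$, reading each letter $p_k$ as $P_kx$. All terms denote $i$, so every formula has the same truth set as some propositional modal formula. Thus \ax{Lx}, and hence every theorem of $\SL$, holds throughout this model. If $\theta\notin L$, the translation of $\neg\theta$ is true somewhere in it, so it is consistent. It is then satisfiable in an $L$-model, and one of that model's frames refutes $\theta$.
\end{proof}

In a preorder, $v$ is a \emph{strict successor} of $u$ if $u\leq v$ and $v\not\leq u$. The \emph{cone} $\up u$ is the subframe of all successors of $u$. Given a finite poset $F$ with root $r$ and formulas $\chi_z$ for $z\in F$, let $J_F(\chi)$ be the Jankov--Fine formula (see \cite{CZ})
\[
\chi_r\land\Box\Big(\bigvee_z\chi_z\ \land\bigwedge_{z\leq z'}(\chi_z\to\Diamond\chi_{z'})\ \land\bigwedge_{z\not\leq z'}(\chi_z\to\neg\Diamond\chi_{z'})\Big).
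\]
Suppose the relation for $\Box$ is a preorder. Then this formula holds at $w$ iff exactly one $\chi_z$ holds at each point of $\up w$, and the resulting map is a p-morphism onto $F$ sending $w$ to $r$.

Our first construction hides infinite ascending chains from the axioms. For $z\in F$, let $F_z$ be the cone $\up z$ with a new root added below it.

\begin{lemma}[Stretching lemma]\label{lem.str}
Let $L\supseteq\mathrm{S4}$ and let $\SL$ be weakly complete. Let $F$ be a finite rooted poset and $Z\subseteq F$. Suppose that $F$ and all $F_z$ with $z\in Z$ are $L$-frames.
\begin{enumerate}[(i)]
\item Some rooted $L$-frame has a p-morphism onto $F$ such that, for each $z\in Z$, every point in the fibre of $z$ has a strict successor in that fibre.
\item If $Z=F$, every preorder obtained by replacing the points of $F$ with finite clusters is an $L$-frame.
\end{enumerate}
\end{lemma}
\begin{proof}
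(i) Let $W=(Z\times\omega)\cup((F\setminus Z)\times\{0\})$. Put $(z,n)\leq(z',n')$ iff $z<z'$, or $z=z'$ and $n\leq n'$. Take $I=W\cup\{i\}$ and let $R_i$ be $\leq$. At each world, $a$ denotes that world itself. A unary predicate $P_z$ holds of all agents at worlds with first coordinate $z$, and of no agents elsewhere. Put
\[
A_w=\{i\}\cup\{v\mid v\leq w\}.
\]
Conditions (A1) and (A2) are clear.

\emph{Claim.} Let $v,v'$ have the same first coordinate, and let $\sigma,\sigma'$ be assignments into $A_v,A_{v'}$ respectively. Suppose that $\sigma'=g\circ\sigma$ for a partial injection $g$ on $I$ with $g(i)=i$ and $g(v)=v'$. Then $v,\sigma$ and $v',\sigma'$ satisfy the same formulas.

We use induction on formulas. The map $g$ matches the values of all terms on the two sides, which settles atoms and assignment operators. For $\K_t$, the term denotes $i$ on both sides or on neither, and in the latter case both relations are the identity. In the former case, match $v$ with $v'$. Match a strict successor $u$ of $v$ with a strict successor $u'$ of $v'$ having the same first coordinate; one exists by the definition of $W$. Since $u\notin A_v$ and $u'\notin A_{v'}$, we can restrict $g$ to $\{i\}$ together with the range of $\sigma$, and then add $u\mapsto u'$. The other direction is symmetric. This proves the claim.

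In particular, two strict successors of $w$ with the same first coordinate agree under every assignment into $A_w$. Let $w=(z,n)$. Map its strict successors to their first coordinates. Map $w$ to the new root of $F_z$ if $z\in Z$, and to $z$ otherwise. This is a p-morphism onto $F_z$ or $\up z$, and it verifies (A3) for $i$. For the other agents, (A3) is automatic.

With $\chi_z=P_zx$, the formula
\[
J_F(\chi)\land\Box\bigwedge_{z\in Z}\big(\chi_z\to[y:=a]\Diamond(\chi_z\land\Box\,a\not\approx y)\big)
\]
holds at the root. It is consistent by Lemma~\ref{lem.loc}, so it holds at a world of an $L$-model. The cone of that world is the required frame. Indeed, the successor supplied by the second conjunct cannot see the point at which $y$ was assigned, so it is strict.

(ii) We split each fibre into any given finite number $k$ of cofinal parts, by a standard argument (cf.\ \cite{Stone}). Take a maximal family of pairwise disjoint, strictly ascending $\omega$-sequences in the fibre. Every point of the fibre sees a member of one of them, since otherwise it would start another such sequence. Colour the $n$th point of each sequence by $n\bmod k$, and colour the remaining points arbitrarily. Each point then sees every colour within its fibre. Sending the colours to the $k$ points of the corresponding cluster gives the required p-morphism.
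\end{proof}

The same model explains the example in the introduction.

\begin{proposition}\label{prop.k5}
If $L\supseteq\mathrm{K5}$ and $\SL$ is weakly complete, then $L\supseteq\mathrm{KB}$.
\end{proposition}
\begin{proof}
Otherwise Lemma~\ref{lem.kripke} gives a Euclidean $L$-frame in which some $w$ sees a point that does not see $w$. Then $w$ is irreflexive, while all points reachable from it in one or more steps are reflexive. So the subframe generated by $w$ maps onto the frame $G$ in which an irreflexive root sees one reflexive point. Hence $G$ and the reflexive point are $L$-frames.

Take $W=\omega$ and $I=\omega\cup\{i\}$, and let $R_i$ be the strict order $<$. Let $a$ denote $n$ at $n$, and put $A_n=\{i,0,\dots,n\}$. The claim in Lemma~\ref{lem.str} holds here by the same proof, with only strict successors to match. So all worlds above $n$ agree under assignments into $A_n$, and collapsing them gives a p-morphism onto $G$ as required by (A3).

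The formula $(\star)$ is false at $0$, so its negation is consistent. But $(\star)$ is valid in Euclidean models, where every successor sees itself. This contradicts weak completeness.
\end{proof}

The second construction uses further agents to attach labels to worlds. A label records whether $a$ has the same bearer at the ends of two different branches. Checking it requires that bearer to be stored in a variable already. So two worlds can make incompatible claims about the labels above them, although their common predecessor cannot express the difference.

The \emph{fork} is the poset consisting of a root below two incomparable points. The \emph{diamond} is the fork with a top added. For rooted posets $H_1,H_2$, let $H_1\vee H_2$ be their disjoint union with a new root added.

\begin{lemma}[Separation lemma]\label{lem.sep}
Let $L\supseteq\mathrm{S4}$ and let $\SL$ be weakly complete. Let $H_1,H_2$ be finite rooted posets with at least two points each. Suppose that $H_1$, $H_2$ and the diamond are $L$-frames. Then some rooted $L$-frame has two disjoint cones that map p-morphically onto $H_1$ and $H_2$ respectively.
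\end{lemma}
\begin{proof}
Take $H_1,H_2$ disjoint, with roots $r_1,r_2$ and union $H$. For each $e\in H\cup\{*\}$, take a new variable $z_e$ and put
\[
O_e=\hK_{z_e}\K_{z_e}(a\approx y)\land\K_{z_e}\hK_{z_e}(a\approx y).
\]
In any model, once a world and the value of $z_e$ are fixed, $O_e$ holds for at most one value of $y$. Indeed, the first conjunct for a value $d$ gives a point at all of whose successors $a$ denotes $d$. The second conjunct for $d'$ gives that point a successor where $a$ denotes $d'$.

For $h\in H$, put
\[
\lambda_h=O_*\land O_h\land\bigwedge_{h'\in H\setminus\{h\}}\neg O_{h'}.
\]
Fix the values of all $z_e$. For $h\neq h'$, the formulas $\lambda_h$ and $\lambda_{h'}$ cannot hold at the same world, \emph{even for different values of $y$}, since $O_*$ forces those values to coincide. Now let
\[
\Psi=\Diamond[y:=a]J_{H_1}(\lambda)\ \land\ \Diamond[y:=a]J_{H_2}(\lambda).
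\]
Suppose $\Psi$ holds at a world $w$ of an $L$-model. The cones of the two witnesses map onto $H_1$ and $H_2$, and they are disjoint by what we have just shown. Then $\up w$ is the required frame. So it remains to prove that $\Psi$ is consistent.

Let $r$ be the root of $H_1\vee H_2$. We define a model.
\begin{itemize}
\item The worlds are the points of $H_1\vee H_2$ and the pairs $(h,e)$ with $h\in H$ and $e\in H\cup\{*\}$.
\item The agents are $i$, an agent $j_e$ for each $e$, and two more agents $c,c'$.
\item All relations are reflexive. In addition, $R_i$ contains the order of $H_1\vee H_2$, and $R_{j_e}$ contains an edge from $h$ to $(h,e)$ for each $h\in H$. There are no other edges.
\item The name $a$ denotes $c$ at $r_1$, $r_2$, and all $(h,*)$ and $(h,h)$. It denotes $c'$ at the other pairs, and $i$ everywhere else.
\end{itemize}
Assign $j_e$ to $z_e$. When $y$ has the value $c$, the formula $O_e$ holds at $h\in H$ iff $a$ denotes $c$ at $(h,e)$, that is, iff $e\in\{*,h\}$. So $\lambda_{h'}$ holds at $h$ iff $h'=h$. Therefore $\Psi$ is true at $r$.

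Put $A_r=I\setminus\{c,c'\}$, and $A_w=I$ for all other $w$. Then (A1) and (A2) hold. Except for the subframe generated by $r$ under $R_i$, every subframe mentioned in (A3) is a cone of $H_1$ or $H_2$, a two-point chain or a reflexive point. All of these are L-frames.

For the remaining subframe, collapse the set $U=H\setminus\{r_1,r_2\}$ to a single point. This is a p-morphism from $H_1\vee H_2$ onto the diamond. We check by induction on formulas that all worlds in $U$ agree under every assignment into $A_r$.

On $U$, all names denote $i$. So each term has a constant value there, which lies in $A_r$. This settles atoms and assignment operators. For a modality whose index denotes $i$, each world in $U$ has successors, and they all lie in $U$. If the index denotes $j_e$, the successors of $h$ are $h$ and $(h,e)$. For $h,h'\in U$, the submodels generated by $(h,e)$ and $(h',e)$ have one world each. They are isomorphic by a map that either fixes all agents or interchanges $c$ and $c'$. This map fixes $A_r$ pointwise, so these two worlds agree as well.

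Thus (A3) holds, and $\Psi$ is consistent by Lemma~\ref{lem.loc}.
\end{proof}

\begin{proposition}\label{prop.s4}
Suppose that $L$ contains $\mathrm{S4.2}$ or is a cofinal subframe logic containing $\mathrm{S4}$. If $\SL$ is weakly complete, then $L\supseteq\mathrm{S5}$, $L=\mathrm{S4.3}$ or $L=\mathrm{S4}$.
\end{proposition}
\begin{proof}
Assume that $L\not\supseteq\mathrm{S5}$.

\emph{Step 1: all finite chains of clusters are $L$-frames.} By Lemma~\ref{lem.kripke}, some point $w$ of an $L$-frame has a strict successor. Sending the cluster of $w$ to the bottom and the rest of $\up w$ to the top shows that the two-point chain is an $L$-frame. Apply Lemma~\ref{lem.str}(i) with $F=Z$ a single point. We get an $L$-frame containing strictly ascending sequences $v_0,\dots,v_n$ of every length.

Map $v\in\up v_0$ to the least $k$ with $v\leq v_k$, or to $n$ if there is none. This is a p-morphism onto the chain $0<\dots<n$. So all finite chains are $L$-frames, and Lemma~\ref{lem.str}(ii) gives all finite chains of clusters. Hence $L\subseteq\mathrm{S4.3}$. From now on, assume that $L\neq\mathrm{S4.3}$.

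\emph{Step 2: the diamond is an $L$-frame.} By Lemma~\ref{lem.kripke}, some rooted $L$-frame has incomparable points $u,v$. If both have strict successors, then $w\mapsto\up w\cap\{u,v\}$ is a p-morphism onto the subsets of $\{u,v\}$ under reverse inclusion, which form the diamond. Here a strict successor of $u$ or $v$ is sent to $\emptyset$.

Otherwise, say that every successor of $u$ sees $u$. Let $V$ be the set of points that do not see $u$, and let $U$ be the set of points that see no point of $V$. These sets are disjoint and upward closed, with $u\in U$ and $v\in V$. Every other point, including the root, sees both sets. So the frame maps onto the fork. Apply Lemma~\ref{lem.str}(i) to the fork, with $Z$ its two leaves. This gives a rooted $L$-frame with two incomparable points that both have strict successors, and we are back in the first case.

\emph{Step 3: $L$ does not contain $\mathrm{S4.2}$.} Lemma~\ref{lem.sep}, applied to two-point chains, gives a rooted $L$-frame with two disjoint cones. Such a frame is not directed. So, by hypothesis, $L$ is a cofinal subframe logic.

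\emph{Step 4: if finite rooted posets $H_1,H_2$ are $L$-frames, so is $H_1\vee H_2$.} We may assume that each has at least two points, since a single point can be replaced by a two-point chain and collapsed afterwards. Take the frame given by Lemma~\ref{lem.sep}, with root $w$ and disjoint cones $C_1,C_2$. Let $N$ be the set of points that see no point of $C_1\cup C_2$.

The sets $C_1,C_2,N$ are disjoint and upward closed, and none contains $w$. The subframe $\{w\}\cup C_1\cup C_2\cup N$ is cofinal, so it is an $L$-frame. Map $w$ to the new root, each $C_k$ onto $H_k$, and $N$ to a fixed maximal point of $H_1$. This is a p-morphism onto $H_1\vee H_2$.

\emph{Step 5: $L=\mathrm{S4}$.} Every finite tree is an $L$-frame, by induction on its size. If the root has just one immediate subtree $T_1$, the tree is a p-morphic image of $T_1\vee T_1$. If it has immediate subtrees $T_1,\dots,T_k$ with $k\geq2$, the tree is a cofinal subframe of $T_1\vee(T_2\vee(\cdots\vee T_k))$. Lemma~\ref{lem.str}(ii) now gives all finite trees of clusters. Hence $L\subseteq\mathrm{S4}$.
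\end{proof}

\begin{theorem}[Classification]\label{th.class}
Let $L$ be a consistent normal modal logic that belongs to the modal cube, contains $\mathrm{K5}$, contains $\mathrm{S4.2}$, or is a cofinal subframe logic containing $\mathrm{S4}$. The following are equivalent:
\begin{enumerate}[(i)]
\item $\SL$ is strongly complete over $L$-models;
\item $\SL$ is weakly complete over $L$-models;
\item $L$ contains $\mathrm{KB}$ or is one of $\mathrm{K}$, $\mathrm{KD}$, $\mathrm{KT}$, $\mathrm{K4}$, $\mathrm{KD4}$, $\mathrm{S4}$ and $\mathrm{S4.3}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (i) implies (ii). Propositions~\ref{prop.k5} and~\ref{prop.s4} show that (ii) implies (iii), since the only cube logics outside (iii) are K5, KD5, K45 and KD45. Finally, a logic in the stated classes that contains KB either lies in the cube or contains KB5, so it is hereditary. Thus (iii) implies (i) by Theorem~\ref{th.plain}.
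\end{proof}

\section{Discussions and future work}\label{sec.con}

The completeness of $\mathsf{SELAS}$ over S5 extends to S4 and S4.3, but to no other cofinal subframe logic between S4 and S5. For KD45, S4.2, S4F and S4.4, the witness rule restores completeness, so it is not admissible in the original systems for these logics.

The rule has limits too. As with the Barcan formula in quantified modal logic \cite{Cresswell}, canonicity of $L$ alone does not suffice.

\begin{remark}
Let $L$ be the canonical logic $\mathrm{S4.1}=\mathrm{S4}\oplus(\Box\Diamond p\to\Diamond\Box p)$. Take the model on $(\omega,\leq)$ from Lemma~\ref{lem.str}, with $F=Z$ a single point. By the claim proved there, every formula has an eventually constant truth value under every assignment. So all instances of \ax{Lx}, and hence all theorems of $\SLp$, hold throughout the model. The formula $\Box[y:=a]\Diamond\,a\not\approx y$ also holds there, so it is consistent. It has no $L$-model, because every point of an S4.1-frame sees a point that sees only itself. Thus $\SLp$ is incomplete.
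\end{remark}

We leave the following questions open.
\begin{itemize}
\item Does the classification hold for all normal extensions of S4? Our proof uses cofinal subframes in Steps 4 and 5 of Proposition~\ref{prop.s4}, and we have not been able to avoid them.
\item Can finitely many axiom schemes replace \ax{WIT} for S4.2, S4F or S4.4, as one scheme does for KD45?
\item The separation lemma uses several agents. Is the S4.2 system complete without \ax{WIT} when the language has just one, rigidly indexed, modality?
\end{itemize}

\end{document}
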